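# A SCALING PROOF OF THE MINIMAXITY OF BERGER'S ESTIMATOR OF A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given that the estimator of Berger (1982) is minimax for a $p$-variate normal mean, $p\ge3$, when the covariance matrix and the matrix of the quadratic loss are known and positive definite. The key inequality follows by differentiating, with respect to one scale parameter, an expectation that is visibly monotone. Stein's identity, noncentral chi-square expansions and derivatives of the estimator are not needed. The same argument gives strict improvement on the usual estimator, and covers Berger's truncated estimator.

*Key words and phrases.* Minimax, normal mean, quadratic loss, shrinkage, change of scale.

## 1. Introduction.

Suppose that $X\sim\mathcal N_p(\theta,\Sigma)$ is observed, where $p\ge3$, and that an estimate $d$ of $\theta\in\mathbb R^p$ incurs the loss

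$$L(\theta,d)=(d-\theta)^{\mathsf T}Q(d-\theta).\tag{1.1}$$

The matrices $\Sigma$ and $Q$ are known and positive definite. Write $R(\theta,\delta)=E_\theta L(\theta,\delta(X))$ for the risk of an estimator $\delta$. The estimator $\delta^0(x)=x$ has constant risk $\operatorname{tr}(Q\Sigma)$.

From a prior mean $\mu$ and a prior covariance matrix $A$, Berger (1982) constructed an estimator $\delta^{MB}$ designed to do well when this information is accurate. His Theorem 1 states that $\delta^{MB}$ is minimax however $\mu$ and $A$ are chosen. A new proof of that theorem is given here.

Berger deduced the theorem from two earlier results. One is a decomposition into nested subproblems, due to Bhattacharya (1966) and generalized in Berger (1979), which amounts to the convexity of the square. The other, where the difficulty lies, is the minimaxity of the estimators of Hudson (1974) and Berger (1976), which extend those of James and Stein (1961) and Baranchik (1970). The standard short proof of the latter result uses the integration by parts identity of Stein (1981); see Tan (2015, Theorem 1) for a general risk bound of this kind. One establishes the identity for correlated observations and almost differentiable vector fields, and checks that it applies to the shrinkage field, which here has a kink along an ellipsoid. One then computes the divergence of the field on each side of the ellipsoid.

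All of these steps are replaced below by one observation: for a random vector $Y$ and a constant $c>0$,

$$E\min\{s^{-2},\,c/|Y|^2\}\quad\text{is nonincreasing in }s>0.\tag{1.2}$$

For the appropriate $Y$ and $c$, twice the derivative of (1.2) at $s=1$ is an upper bound for the change in risk caused by shrinking in a subproblem.

The convexity step is retained from Bhattacharya and Berger, and the lower bound on the minimax risk is the classical limiting Bayes argument. Both are written out, so that no result on shrinkage estimation is assumed. Differentiating a rescaled integral is itself an old device, familiar from virial identities as in Derrick (1964). Only its use in this problem is offered as new, and I know of no earlier proof along these lines.

Section 2 contains the entire proof. Section 3 shows that the improvement on $\delta^0$ is strict, and Section 4 discusses the method and two extensions.

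## 2. The Estimator and Its Minimaxity.

Throughout, $|\cdot|$ is the Euclidean norm. Define $h_1=h_2=0$ and, for $j\ge3$,

$$h_j(y)=\min\{1,\ 2(j-2)/|y|^2\},\qquad h_j(0)=1.$$

**LEMMA 1.** *Let $W\sim\mathcal N_j(\eta,V)$ with $V$ positive definite, let $m\in\mathbb R^j$, and put $Y=V^{-1}(W-m)$. Then*

$$E|W-h_j(Y)Y-\eta|^2\le E|W-\eta|^2=\operatorname{tr}V.$$

**PROOF.** There is nothing to prove if $j\le2$, so let $j\ge3$. The density of $Y$ is

$$f(y)\propto\exp\{-\tfrac12y^{\mathsf T}Vy+y^{\mathsf T}(\eta-m)\}.$$

For $s>0$, the substitution $u=sy$ gives

$$G(s):=\int h_j(y)\,s^{j-2}f(sy)\,dy=E\min\{s^{-2},\ 2(j-2)/|Y|^2\},\tag{2.1}$$

so $G$ is nonincreasing. For $\frac12\le s\le2$, the $s$-derivative of the integrand is bounded in absolute value by $Ke^{-\varepsilon|y|^2}$, for some $K,\varepsilon>0$. We may therefore differentiate under the integral sign. Since $VY+m=W$, the result is

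$$G'(1)=E\big[h_j(Y)\{j-2-Y^{\mathsf T}(W-\eta)\}\big].\tag{2.2}$$

Expanding the square and using $h_j(y)|y|^2\le2(j-2)$, we obtain

$$\begin{aligned}E|W-h_j(Y)Y-\eta|^2-E|W-\eta|^2&=E\big[h_j(Y)\{h_j(Y)|Y|^2-2Y^{\mathsf T}(W-\eta)\}\big]\\&\le2G'(1)\le0.\qquad\square\end{aligned}\tag{2.3}$$

To define Berger's estimator, fix $\mu\in\mathbb R^p$ and a nonnegative definite matrix $A$. Choose any orthogonal $\Lambda$ for which

$$Q^*=\Lambda(\Sigma+A)^{-1/2}\Sigma Q\Sigma(\Sigma+A)^{-1/2}\Lambda^{\mathsf T}=\operatorname{diag}(q_1^*,\dots,q_p^*),\qquad q_1^*\ge\dots\ge q_p^*>0.$$

Put $B=\Lambda(\Sigma+A)^{1/2}\Sigma^{-1}$, so that $B^{\mathsf T}Q^*B=Q$, and let

$$x^*=Bx,\qquad\theta^*=B\theta,\qquad\mu^*=B\mu,\qquad\Sigma^*=B\Sigma B^{\mathsf T}.$$

A superscript $j$ on a vector selects its first $j$ coordinates, and $\Sigma_j^*$ is the leading $j\times j$ block of $\Sigma^*$. The $j$th subproblem estimator is

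$$\delta^{(j)}=x^{*j}-h_j(y^{(j)})\,y^{(j)},\qquad\text{where }y^{(j)}=(\Sigma_j^*)^{-1}(x^{*j}-\mu^{*j}).\tag{2.4}$$

With $q_{p+1}^*=0$ and $a_j=q_j^*-q_{j+1}^*\ge0$, the estimator $\delta^{MB}$ is determined by

$$\{B\delta^{MB}(x)\}_i=\sum_{j=i}^p\frac{a_j}{q_i^*}\,\delta_i^{(j)},\qquad i=1,\dots,p.\tag{2.5}$$

**THEOREM 1** (Berger, 1982). *Let $p\ge3$, and let $\Sigma$ and $Q$ be positive definite. For every $\mu$ and every nonnegative definite $A$, the estimator $\delta^{MB}$ has risk at most $\operatorname{tr}(Q\Sigma)$ at every $\theta$, and is minimax under the loss* (1.1).

**PROOF.** Since $B^{\mathsf T}Q^*B=Q$, the loss is $L(\theta,d)=\sum_iq_i^*\{(Bd)_i-\theta_i^*\}^2$. For each $i$, the weights in (2.5) are nonnegative and sum to one. By convexity of the square,

$$L(\theta,\delta^{MB})\le\sum_{i=1}^p\sum_{j=i}^pa_j(\delta_i^{(j)}-\theta_i^*)^2=\sum_{j=1}^pa_j|\delta^{(j)}-\theta^{*j}|^2.\tag{2.6}$$

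Lemma 1, applied to $W=X^{*j}\sim\mathcal N_j(\theta^{*j},\Sigma_j^*)$ and $m=\mu^{*j}$, now gives

$$R(\theta,\delta^{MB})\le\sum_{j=1}^pa_j\operatorname{tr}\Sigma_j^*=\operatorname{tr}(Q^*\Sigma^*)=\operatorname{tr}(Q\Sigma).$$

Under the prior $\mathcal N_p(0,n\Sigma)$, the posterior covariance matrix is $\frac n{n+1}\Sigma$, so the minimum Bayes risk is $\frac n{n+1}\operatorname{tr}(Q\Sigma)$. The supremum of the risk of any estimator is at least this large. Letting $n\to\infty$ completes the proof. $\square$

The explicit formula in Berger's Corollary 1 is a special case.

**COROLLARY 1.** *Let $Q=\operatorname{diag}(q_i)$, $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $A=\operatorname{diag}(A_i)$ in Theorem 1, with the coordinates numbered so that $q_i^*=q_i\sigma_i^4/(\sigma_i^2+A_i)$ is nonincreasing. Put $y_i=(x_i-\mu_i)/(\sigma_i^2+A_i)^{1/2}$. Then the estimator with coordinates*

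$$x_i-\frac{\sigma_i^2(x_i-\mu_i)}{\sigma_i^2+A_i}\sum_{j=i}^p\frac{q_j^*-q_{j+1}^*}{q_i^*}\,h_j(y_1,\dots,y_j)$$

*is minimax.*

**PROOF.** Take $\Lambda=I_p$. Then $B=\operatorname{diag}\{(\sigma_i^2+A_i)^{1/2}/\sigma_i^2\}$ and $y^{(j)}=(y_1,\dots,y_j)^{\mathsf T}$, and (2.5) reduces to the displayed formula. $\square$

**COMMENT.** Formula (2.3) of Berger (1982) has been read with a transpose on its last factor, and his formula (2.6) with $B$ in place of $B^{-1}$. These are the readings required by his transformation $\theta^*=B\theta$ and by his corollary. With $B^{-1}$, the estimator would equal $B^2x$ plus a bounded term, and its risk would be unbounded unless $B^2=I_p$.

## 3. Evaluation of the Improvement in Risk.

Only the sign of $G'(1)$ was needed for minimaxity, but its value can be read from the right side of (2.1). The minimum there is Lipschitz in $s\in[\frac12,2]$, uniformly in $Y$. Its derivative at $s=1$ is $-2$ if $|Y|^2<2(j-2)$, and is $0$ if $|Y|^2>2(j-2)$. By dominated convergence,

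$$G'(1)=-2P\{|Y|^2<2(j-2)\}.\tag{3.1}$$

Inserting this in (2.3), and then using (2.6), gives

$$R(\theta,\delta^{MB})\le\operatorname{tr}(Q\Sigma)-4\sum_{j=3}^pa_j\,P_\theta\{|Y^{(j)}|^2<2(j-2)\}.\tag{3.2}$$

The term with $j=p$ is positive, because $a_p=q_p^*>0$ and $Y^{(p)}$ has a positive density. Thus, under the assumptions of Theorem 1, $\delta^{MB}$ has strictly smaller risk than $\delta^0$ at every $\theta$.

## 4. Concluding Remarks.

**REMARK 1.** Equating (2.2) and (3.1) recovers Stein's identity for the particular field $h_j(y)y$, which explains how the two proofs are related. The proof of Theorem 1 does not use (3.1). The only function it differentiates is $s\mapsto s^{j-2}f(sy)$, which is smooth and does not involve the estimator. This is why there is no divergence to compute, no boundary term, and no need to examine the kink.

**REMARK 2.** For $j\ge3$, one may replace $h_j(y)$ by $r_j(|y|^2)/|y|^2$, where $r_j$ is any nondecreasing function with values in $[0,2(j-2)]$, continuous or not. The right side of (2.1) becomes

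$$E\{r_j(|Y|^2/s^2)/|Y|^2\},$$

which is again nonincreasing in $s$. The dominating function acquires a factor $|y|^{-2}$, and remains integrable because $j\ge3$. The proofs of Lemma 1 and Theorem 1 are otherwise unchanged. They therefore cover the whole Berger–Hudson class of subproblem estimators, including the choice $r_j\equiv j-2$ studied in Section 3 of Berger (1982).

**REMARK 3.** Following Stein (1981), Berger (1982, Remark 3) also proposed a version $\delta^{MBT}$ in which large coordinates are truncated. He stated that its minimaxity can be shown by integration by parts, and omitted the proof. The scaling argument supplies one.

Fix $3\le k\le j$. For $y\in\mathbb R^j$, let $t(y)$ be the $k$th smallest of $|y_1|,\dots,|y_j|$, and define $z(y)\in\mathbb R^j$ by

$$z_i(y)=(\operatorname{sgn}y_i)\min\{|y_i|,t(y)\}.$$

Put $g(y)=\min\{1,\ 2(k-2)/|z(y)|^2\}$, with $g(y)=1$ if $z(y)=0$.

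**LEMMA 2.** *Under the assumptions of Lemma 1, and for $3\le k\le j$,*

$$E|W-g(Y)z(Y)-\eta|^2\le\operatorname{tr}V.$$

**PROOF.** The proof is given in the Appendix.

The estimator $\delta^{MBT}$ is obtained from (2.5) by taking, for $j\ge3$,

$$\delta^{(j)}=x^{*j}-g(O_jy^{(j)})\,O_j^{\mathsf T}z(O_jy^{(j)}),$$

for certain fixed orthogonal matrices $O_j$ and integers $k=k(j)\in[3,j]$. Apply Lemma 2 to $W=O_jX^{*j}$ and $m=O_j\mu^{*j}$, for which $Y=O_jY^{(j)}$. It gives $E|\delta^{(j)}-\theta^{*j}|^2\le\operatorname{tr}\Sigma_j^*$, and the proof of Theorem 1 then shows that $\delta^{MBT}$ is minimax.

## Appendix. Proof of Lemma 2.

For $s>0$, replace the dilation $y\mapsto sy$ by

$$T_s(y)=y+(s-1)z(y).$$

Apart from a null set, $\mathbb R^j$ is the disjoint union of finitely many open cones, on each of which the signs of the $y_i$ and the order of the $|y_i|$ are fixed. On such a cone, $T_s$ multiplies the $k$ smallest $|y_i|$ by $s$ and adds $(s-1)t(y)$ to the others. Hence $z(T_sy)=sz(y)$, and $T_s$ maps the cone linearly onto itself, with inverse $T_{1/s}$. When the coordinates are listed in order of absolute value, its matrix is triangular with determinant $s^k$.

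With $f$ as in Lemma 1, the substitution $u=T_sy$ therefore gives

$$H(s):=\int g(y)\,s^{k-2}f(T_sy)\,dy=E\min\{s^{-2},\ 2(k-2)/|z(Y)|^2\},$$

so $H$ is nonincreasing. We have $|z(y)|\le|y|$, and $\frac12|y|\le|T_sy|\le2|y|$ for $\frac12\le s\le2$. Differentiation under the integral sign is thus justified as before, and

$$H'(1)=E\big[g(Y)\{k-2-z(Y)^{\mathsf T}(W-\eta)\}\big].$$

Since $g(y)|z(y)|^2\le2(k-2)$, expansion of the square yields

$$E|W-g(Y)z(Y)-\eta|^2-E|W-\eta|^2\le2H'(1)\le0.\qquad\square$$

## REFERENCES

BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

BERGER, J. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* **4** 223–226.

BERGER, J. (1979). Multivariate estimation with nonsymmetric loss functions. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.). Academic, New York.

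BERGER, J. (1982). Selecting a minimax estimator of a multivariate normal mean. *Ann. Statist.* **10** 81–92.

BHATTACHARYA, P. K. (1966). Estimating the mean of a multivariate normal population with general quadratic loss function. *Ann. Math. Statist.* **37** 1819–1824.

DERRICK, G. H. (1964). Comments on nonlinear wave equations as models for elementary particles. *J. Math. Phys.* **5** 1252–1254.

HUDSON, H. M. (1974). Empirical Bayes estimation. Ph.D. thesis, Department of Statistics, Stanford University.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379. University of California Press.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

TAN, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* **21** 574–603.
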